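# Minimax Rates for Generalized Mundlak Estimation with a Learned Balancing Statistic under Network Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Mundlak estimators remove group-level confounding through a sufficient statistic that the researcher is assumed to know. This paper determines what is possible when the statistic must be learned, for example by a graph neural network. There are $N$ units in networked groups of average size $n$, and the model is chosen from an arbitrary class of $e^J$ regular candidates. Once groups have at least a constant times $\log^2N$ units, the minimax error for direct and spillover effects is, up to constants,

$$\frac1{\sqrt N}+\frac JN+\sqrt{\frac{J}{Nn}}.$$

The last term is the geometric mean of the usual machine learning remainder $J/N$ and the incidental parameter bias $1/n$. Our estimator removes the bias $1/n$, with no condition on the distribution or strength of the group effects. No estimator can remove the geometric mean, even in an exponential family with one unknown scalar statistic. Root-$N$ estimation can therefore be guaranteed exactly when $J\lesssim\min(n,\sqrt N)$, and adding groups does not relax the requirement $J\lesssim n$.

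## 1 Introduction

Observational units usually come in groups, such as villages, schools or industries, whose unobserved features affect both treatments and outcomes. Mundlak (1978) showed that, in a linear model, group averages can replace group intercepts. Arkhangelsky and Imbens (2024) carried this idea to heterogeneous effects by assuming an exponential family with a known sufficient statistic. Fu, Wang and Zhang (2026) allowed interference within groups. They added network aggregates to the statistic and fitted the nuisance functions with graph neural networks (GNNs), following Leung and Loupos (2022).

On a network, it is hard to justify the assumption that the statistic is known. Groups may differ in how treatment responds to degree, to clustering, or to any other feature of a neighborhood, and each feature calls for a different statistic. Arkhangelsky and Imbens described the choice of statistic as an open question (2019 working paper version, Section 2.4). The Mundlak weights of Ben-Michael, Feller and Keele (2026) also take the statistic as given, while Suk and Li (2026) proposed learning a group representation by an autoencoder. To our knowledge, the best accuracy attainable with a learned statistic was not known, even without interference.

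Existing theory addresses the two difficulties separately. Without group effects, learning from a class of entropy $J$ leaves a remainder of order $J/N$ in a doubly robust estimator (Chernozhukov et al., 2018; see Gu, 2026, for sharp results in the partially linear model). With a known model, estimating the group effects leaves a bias of order $1/n$ (Neyman and Scott, 1948; Hahn and Newey, 2004). Bonhomme, Jochmans and Weidner (2024) reduced this bias to any fixed order, and Beyhum et al. (2026) made it exponentially small. Both used a parametric likelihood.

The closest results on the combined problem concern linear structures. Zhu (2019) and Armstrong, Weidner and Zeleneev (2022) studied panel regression with weak factors. Niu et al. (2024) estimated a linear subspace shared by many regression tasks and found a penalty for having many small tasks; see also Duchi et al. (2022) and Cai, Chakraborty and Kpotufe (2026). That penalty is the linear counterpart of our third term. These subspace bounds depend on how strongly the tasks differ, and they do not concern causal effects or general function classes.

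This paper solves the combined problem. Theorem 1 bounds the distance between a new estimator and the infeasible doubly robust estimator that knows the model and every group effect. It holds for any finite class of regular candidates, with fixed covariates, nonlinear group effects and local network dependence. Theorem 2 gives confidence intervals. Theorem 3 gives a matching lower bound, with no logarithmic gap.

The proofs use several established ideas. Products of independent averages remove higher-order bias (Robins et al., 2008). Two independent replicas remove the variance from a quadratic criterion (Duchi et al., 2022; Niu et al., 2024). Pairwise tests select a model (Birgé, 2006), and mixtures give lower bounds for functionals (Robins et al., 2009). The main new step is a comparison of two nonlinear models that measures their misspecification within a group almost without bias, even when that misspecification is far below the group's sampling noise.

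## 2 Model Specification

### 2.1 Set up

Group $g\in\{1,\dots,M\}$ has $N_g$ units, covariates $\mathbf X_g$, adjacency matrix $\mathbf A_g$ and an unobserved label $L_g$. Put $N=\sum_gN_g$ and $n=N/M$. Unit $i$ has a binary treatment $W_i$, an outcome $Y_i\in[0,1]$ and an exposure $T_i$, which is a known function of the group's treatments and network.

Unless stated otherwise, probabilities are conditional on all $(\mathbf X_g,\mathbf A_g,L_g)$. The labels may therefore be related to the covariates and networks in any way.

Fix two exposures $t,t'$. For $s\in\{t,t'\}$ define

$$D_i^s=\mathbf 1\{T_i=s\},\qquad p_i^s=\mathbb P(T_i=s),\qquad \mu_i^s=\mathbb E[Y_i\mid T_i=s],$$

and collect the data of unit $i$ in

$$V_i=(W_i,\,D_i^t,\,D_i^tY_i,\,D_i^{t'},\,D_i^{t'}Y_i),\qquad v_i=\mathbb EV_i,\qquad \xi_i=V_i-v_i .$$

The integers $K,r\ge1$ are fixed throughout. The letters $c,C$ denote positive constants that depend only on $K$ and $r$ and may change between occurrences.

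**Assumption 1 (Grouped sampling and local dependence).** The groups are independent. Each carries a known dependency graph with degrees less than $K$. Call two sets of units *separated* if they are disjoint and no edge joins them. The families $(V_i)$ indexed by any two separated sets are independent.

This holds on a network of bounded degree when $V_i$ is a function of independent shocks within a bounded distance of $i$. Network confounding can have any range, since $p_i^s$ and $\mu_i^s$ may depend on all of $(\mathbf X_g,\mathbf A_g)$.

### 2.2 Identification

The estimand is

$$\tau=\frac1N\sum_{i=1}^N(\mu_i^t-\mu_i^{t'}).$$

Under unconfoundedness given $(\mathbf X_g,\mathbf A_g,L_g)$ and $Y_i=Y_i(T_i)$, it is the average of $\mathbb E[Y_i(t)-Y_i(t')]$. If the exposure only summarizes the interference, it is the usual exposure contrast. No units are trimmed.

**Assumption 2 (Overlap).** $p_i^s\ge1/K$ for every $i$ and $s\in\{t,t'\}$.

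We replace the known statistic by a class of candidate models. Let $\Theta_0\subset\mathbb R^r$ be a compact convex subset of the ball of radius $K$. Let $\Theta$ be its closed $1/K$-neighborhood, and let $\Omega$ be the open $1/K$-neighborhood of $\Theta$ in $\mathbb C^r$.

A *candidate* $f$ assigns to each unit functions $\tilde w_i,\tilde p_i^s,\tilde\mu_i^s$ of a group effect $\theta$. The assignment may depend arbitrarily on the covariates and networks. The implied mean of $V_i$ is

$$f_i(\theta)=\big(\tilde w_i,\ \tilde p_i^t,\ \tilde p_i^t\tilde\mu_i^t,\ \tilde p_i^{t'},\ \tilde p_i^{t'}\tilde\mu_i^{t'}\big)(\theta).$$

**Assumption 3 (Regular candidates).** The class $\mathcal F$ has at most $e^J$ members, and each satisfies the following.

(a) The functions $\tilde w_i,\tilde p_i^s,1/\tilde p_i^s,\tilde\mu_i^s$ are holomorphic and bounded by $K$ on $\Omega$, and real at real arguments.

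(b) In each group, $N_g^{-1}\sum_{i\in g}|f_i(\theta)-f_i(\theta')|^2\ge K^{-2}|\theta-\theta'|^2$ for $\theta,\theta'\in\Theta$.

Both parts can be checked without treatments or outcomes. Part (b) excludes collinearity within a candidate. It does not require the true group effects to vary across groups.

Define the misspecification of $f$ in group $g$ by

$$\mathcal D_g(f)=\min_{\theta\in\Theta}\sum_{i\in g}|v_i-f_i(\theta)|^2 .$$

Define $\mathcal D_g^0(f)\ge\mathcal D_g(f)$ in the same way, with $\Theta_0$ in place of $\Theta$. The approximation error of the class is

$$\delta^2=\min_{f\in\mathcal F}\frac1N\sum_g\mathcal D_g^0(f).$$

### 2.3 Estimation

The estimator uses small constants $\lambda$ and $\kappa$ and a large constant $n_0$. They are chosen in that order in the proofs and depend only on $K$ and $r$. Fix a candidate $f$ and a group with $N_g\ge n_0$. We first extract many independent measurements of the group effect.

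**Lemma 1.** The group contains $\ell\ge cN_g$ pairwise separated sets $I_j$, called *probes*, each of size at most $C$, such that $G_j=(f_i)_{i\in I_j}$ satisfies $|G_j(\theta)-G_j(\theta')|\ge c|\theta-\theta'|$ on $\Theta$.

*Proof.* For $\theta\ne\theta'$ put $u=(\theta'-\theta)/|\theta'-\theta|$. The difference quotient of $f_i$ has norm

$$\Big|\int_0^1\nabla f_i(\theta+x(\theta'-\theta))\,u\,dx\Big|.$$

By Cauchy's estimates, this is bounded by $C$ and is $C$-Lipschitz in $(\theta,\theta',u)$. By Assumption 3(b), at each such triple it is at least $1/(2K)$ for at least $cN_g$ units.

Take a sufficiently fine net of the triples, of size at most $C$. A set containing one such unit for each net point is a probe, with constant $1/(4K)$. Choose probes successively, avoiding earlier probes and their neighbors. Each choice excludes at most $C$ units, so at least $cN_g$ choices are possible. ∎

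The Jacobian $\nabla G_j$ therefore has singular values at least $c$. Its Moore–Penrose inverse $G_j^+(\theta)$ is bounded and Lipschitz on $\Theta$. Write $Z_j=(V_i)_{i\in I_j}$.

**Step 1: Splitting.** Set aside $\lfloor\ell/8\rfloor$ disjoint pairs of probes. By greedy coloring, partition the group into at most $C\lambda^{-2}$ *folds*, each containing no edge and at most $\lambda^2N_g$ units. The rest of this step, and Steps 2 and 3, are carried out for each fold $F$.

Discard the probes that are not separated from $F$, of which there are at most $K\lambda^2N_g$, and discard any pair containing one. For each remaining pair, an independent fair coin sends one probe to a block $\mathcal B_1^{(1)}$ and the other to $\mathcal B_1^{(2)}$.

Put $m=\lceil\sqrt{N_g}\rceil$. From the remaining unpaired probes, form by a fixed rule a pilot set of at least $cN_g$ probes and blocks $\mathcal B_b^{(1)},\mathcal B_b^{(2)}$ for $2\le b\le m$, all disjoint. Since $\sum_{b\le m}(2^{-b}+1/m)\le2$, we can arrange that

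$$|\mathcal B_b^{(1)}|,\ |\mathcal B_b^{(2)}|\ \ge\ cN_g(2^{-b}+1/m),\qquad 1\le b\le m. \tag{1}$$

**Step 2: Balancing statistics.** Let $\theta^0$ minimize $\sum_j|Z_j-G_j(\theta)|^2$ over $\Theta$, where the sum is over the pilot set. For either sequence of blocks define

$$\bar S_b=\frac1{|\mathcal B_b|}\sum_{j\in\mathcal B_b}G_j^+(\theta^0)\{Z_j-G_j(\theta^0)\}.$$

These are the Mundlak averages proposed by $f$. Let $\hat z_b$ be the projection of $\bar S_b$ onto the centered ball of radius $\lambda$.

Let $\Gamma_b(\theta)$ be the same average with $G_j(\theta)$ in place of $Z_j$. Then

$$\Gamma_b(\theta)=H_b(\theta)(\theta-\theta^0),\qquad H_b(\theta)=\int_0^1\nabla\Gamma_b(\theta^0+x(\theta-\theta^0))\,dx,\qquad H_b(\theta^0)=I.$$

By Cauchy's estimates, $\|H_b-I\|\le1/2$ on a polydisc $\mathbb D\subset\Omega$ centered at $\theta^0$, whose radius $\rho$ depends only on $K$ and $r$.

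**Step 3: Nearly unbiased evaluation.** For a bounded holomorphic function $h$ on $\mathbb D$, define the divided differences

$$(\mathsf Dh)_l(\theta)=\frac{h(\theta_1,\dots,\theta_l,\theta^0_{l+1},\dots,\theta_r^0)-h(\theta_1,\dots,\theta_{l-1},\theta^0_l,\dots,\theta_r^0)}{\theta_l-\theta_l^0}.$$

They are holomorphic, and the Schwarz lemma bounds them by $2\|h\|_\infty/\rho$. Hence the operator

$$\Pi_b[z]h=(\mathsf Dh)^\top H_b^{-1}z$$

is linear in $z\in\mathbb R^r$ and has norm at most $C_0|z|$, where $C_0=4\sqrt r/\rho$. Telescoping gives

$$h(\theta)=h(\theta^0)+\big(\Pi_b[\Gamma_b(\theta)]h\big)(\theta). \tag{2}$$

Require $C_0\lambda\le1/8$. For $z=(z_1,\dots,z_m)$ with all $|z_b|\le\lambda$, put

$$\Lambda(z)h=h(\theta^0)+\sum_{b=1}^m\big(\Pi_b[z_b]\cdots\Pi_1[z_1]h\big)(\theta^0).$$

This functional has norm at most 2. Evaluating it at $\hat z$ for the two block sequences gives $\hat\Lambda_F^{(1)}$ and $\hat\Lambda_F^{(2)}$. Each estimates the value of $h$ at the unknown group effect. They act on vectors coordinatewise.

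**Step 4: Learning the statistic.** Define

$$Q_g(f)=\sum_F\sum_{i\in F}\big\langle V_i-\hat\Lambda_F^{(1)}f_i,\ V_i-\hat\Lambda_F^{(2)}f_i\big\rangle,\qquad R_g(f)=\min_{\theta\in\Theta_0}\sum_{i\in g}|V_i-f_i(\theta)|^2 .$$

The first criterion detects slight misspecification, and the second detects gross misspecification. Let $s_g(f,f')$ be the sign of $R_g(f)-R_g(f')$ if this difference exceeds $\kappa N_g/2$ in absolute value, and zero otherwise.

By boundedness, there is a constant $C_1$ such that $|Q_g(f)-Q_g(f')|+\mathcal D_g(f)\le C_1N_g$ always. Set

$$\Delta_g(f,f')=Q_g(f)-Q_g(f')+C_1N_g\,s_g(f,f'),\qquad \hat f\in\arg\min_{f\in\mathcal F}\ \max_{f'\in\mathcal F}\sum_g\Delta_g(f,f').$$

**Step 5: The effect.** For $i\in F$, use the candidate $\hat f$ to compute

$$\hat\mu_i^s=\hat\Lambda_F^{(1)}\tilde\mu_i^s,\qquad \hat q_i^s=\hat\Lambda_F^{(2)}(1/\tilde p_i^s).$$

The estimator is

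$$\hat\tau=\frac1N\sum_i(\hat\mu_i^t-\hat\mu_i^{t'}+\hat\psi_i),\qquad \hat\psi_i=\hat q_i^tD_i^t(Y_i-\hat\mu_i^t)-\hat q_i^{t'}D_i^{t'}(Y_i-\hat\mu_i^{t'}).$$

In groups smaller than $n_0$, set $\Delta_g=\hat\mu_i^s=\hat q_i^s=0$. Ties are broken by a fixed measurable rule.

### 2.4 Exponential Families and Graph Neural Networks

Suppose that the network has bounded degree and that $T_i$ depends on the treatments within a bounded distance. Suppose also that $Y_i$ depends on those treatments and an independent shock, and that both exposures are attainable for every unit. Let treatments be independent, with

$$\mathbb P(W_i=1)=\operatorname{expit}(a_i+\phi_i^\top\theta_g^W),\qquad \mu_i^s=\operatorname{expit}\big(a_i^s+(\phi_i^s)^\top\theta_g^s\big), \tag{3}$$

where $\theta_g=(\theta_g^W,\theta_g^t,\theta_g^{t'})\in\Theta_0$. The treatments then form an exponential family with sufficient statistic $\sum_i\phi_iW_i$. Taking $\phi_i=(1,\deg_i)$ gives the statistics $\overline W_g$ and $\overline{A_gW_g}$ of Fu, Wang and Zhang. Here all the $a$'s and $\phi$'s are unknown functions of $(i,\mathbf X_g,\mathbf A_g)$.

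**Proposition 1.** Suppose that the $a$'s and $\phi$'s in (3) are uniformly bounded, and that the within-group second-moment matrices of $\phi_i$, $\phi_i^t$ and $\phi_i^{t'}$ have eigenvalues bounded away from zero. Then Assumptions 1, 2 and 3(a)–(b) hold for some fixed $K$.

Suppose further that these quantities are outputs of a GNN with $P$ bounded weights, and are $N^{O(1)}$-Lipschitz in the weights. Then there is a class $\mathcal F$, not depending on the true weights, with $J=O(P\log N)$ and $\delta=O(1/N)$.

*Proof.* Assumption 1 follows from locality. Each $\tilde p_i^s$ is a nonempty sum of boundedly many products of boundedly many logistic functions. It is thus bounded below on $\Theta$, and holomorphic with bounded derivatives on a fixed complex neighborhood. Shrinking that neighborhood keeps it away from zero. This gives Assumptions 2 and 3(a).

The derivative of expit is bounded below on bounded sets, and $\tilde\mu_i^s$ is a ratio of coordinates of $f_i$ with denominator bounded below. The eigenvalue condition therefore gives 3(b).

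For the last claim, take an $N^{-O(1)}$-net of the weight vectors that satisfy the stated bounds. ∎

## 3 Asymptotic Theory

The doubly robust estimator that knows every $p_i^s$ and $\mu_i^s$ has error $N^{-1}\sum_i\psi_i$, where

$$\psi_i=\frac{D_i^t(Y_i-\mu_i^t)}{p_i^t}-\frac{D_i^{t'}(Y_i-\mu_i^{t'})}{p_i^{t'}}.$$

**Theorem 1.** Under Assumptions 1–3, for every $x\ge1$, with probability at least $1-3e^{-x}$,

$$\Big|\hat\tau-\tau-\frac1N\sum_i\psi_i\Big|\le C\left\{\delta^2+\frac{J+x}N+\sqrt{\frac{J+x}{Nn}}+\frac1N\sum_ge^{-c\sqrt{N_g}}\right\}.$$

The last term is at most $1/N$ when every group has at least $C\log^2N$ units. There is no term of order $1/n$.

The square root has a simple source. Fitting a group effect adds noise of order one to each group's criterion. The two replicas remove the mean of this noise, but its sum over groups still fluctuates by $\sqrt M$. Searching $e^J$ candidates raises this to $\sqrt{MJ}$, and $\sqrt{MJ}/N=\sqrt{J/(Nn)}$.

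For inference, let $\sigma^2=N^{-1}\operatorname{Var}(\sum_i\psi_i)$. Let $\hat\sigma^2=N^{-1}\sum\hat\psi_i\hat\psi_j$, summed over ordered pairs that are equal or adjacent in the dependency graph.

**Theorem 2.** Consider any sequence with $N\to\infty$ that satisfies Assumptions 1–3, $\min_gN_g\ge C\log^2N$ and $\liminf\sigma^2>0$. If

$$\delta=o(N^{-1/4})\qquad\text{and}\qquad J=o\big(\min(n,\sqrt N)\big),$$

then $\sqrt N(\hat\tau-\tau)/\hat\sigma\xrightarrow{d}\mathcal N(0,1)$.

The condition $J=o(\sqrt N)$ corresponds to the familiar product-rate condition. We next show that the additional restriction involving $n$ is necessary.

Take $M$ groups of size $n$, with any networks of bounded degree. Let $T_i$ depend on the treatments in the closed neighborhood of $i$, with both exposures attainable. Suppose that each group has a permutation $\pi$ sending every unit into its closed neighborhood, such that under fair-coin treatments

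$$\frac1n\sum_{i\in g}\big\{\mathbb P(W_{\pi(i)}=1\mid T_i=t)-\mathbb P(W_{\pi(i)}=1\mid T_i=t')\big\}\ge\omega \tag{4}$$

for a fixed $\omega>0$.

This covers both contrasts of Fu, Wang and Zhang, whose exposure is $T_i=(W_i,\mathbf 1\{\sum_jA_{ij}W_j>0\})$. For the direct effect, take $\pi$ to be the identity and $\omega=1$. For the spillover effect, a perfect matching or a Hamiltonian cycle supplies $\pi$, with $\omega=1/2$.

Consider independent treatments and conditionally independent binary outcomes with

$$\begin{aligned}\mathbb P(W_i=1)&=\operatorname{expit}\{\theta_{g1}\phi(X_i)\},\\ \mathbb P(Y_i=1\mid\mathbf W_g)&=\operatorname{expit}\{\theta_{g1}\phi(X_{\pi(i)})\}+\theta_{g2}(W_{\pi(i)}-\tfrac12).\end{aligned} \tag{5}$$

The unknowns are $\phi\in\Phi$ and the $\theta_g$, which lie in a small fixed square $\Theta_0$ centered at zero. The covariates are now random and i.i.d., under one of two designs with $k\ge1$.

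* **Design I (an unknown interaction).** $X_i$ is uniform on $\{-1,1\}^k$, and $\Phi$ consists of the $2^k$ products of subsets of its coordinates.
* **Design II (an unknown embedding).** $X_i$ is uniform on $k$ types, and $\Phi$ consists of all $2^k$ sign functions of the type. An input layer with $k$ weights represents this class.

**Theorem 3.** Put

$$\mathfrak r=\min\left\{1,\ \frac1{\sqrt N}+\frac kN+\sqrt{\frac k{Nn}}\right\}.$$

In Design I for every $k$, and in Design II for $k\le M$, the following hold, with constants depending only on $\omega$ and the degree bound.

(a) Every estimator $\tilde\tau$ satisfies $\sup\mathbb E|\tilde\tau-\tau|\ge c\,\mathfrak r$, where the supremum is over model (5).

(b) If $n\ge C\log^2N$, then $\sup\mathbb E|\hat\tau-\tau|\le C\,\mathfrak r$.

(c) Model (5) contains a distribution with randomized treatments and identical group effects under which every uniformly valid 95% interval has length at least $c\,\mathfrak r$ with probability at least $0.8$.

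By Theorem 1, the rate in this model is $N^{-1/2}$ when $\phi$ is known, and at most $N^{-1/2}+k/N$ when there is only one group. The third term arises only when both difficulties are present. Its ratio to the standard error is $\sqrt{k/n}$, whatever the number of groups. For example, $n=N^{1/10}$ and $k=N^{2/5}$ give $k/N=o(N^{-1/2})$, yet the minimax error is $N^{-7/20}$. Part (c) shows that valid intervals pay this price even when there is in fact no confounding.

## 4 Conclusion

The balancing statistic of a generalized Mundlak estimator can be learned from the data. The minimax cost of doing so is $J/N+\sqrt{J/(Nn)}$. Pooling many small groups gives consistency with a very rich class. Uniform root-$N$ inference, however, can be guaranteed only if the entropy of the class is at most of the order of one group's size.

The results assume bounded outcomes, dependence of bounded degree, and a group effect of fixed dimension that enters both treatment and outcome analytically, up to the error $\delta$. Methods with a known statistic do not need this restriction on outcomes. The lower bound is proved for the two classes above, and other classes of the same size may be easier. The estimator searches all of $\mathcal F$ and has conservative constants. Efficient computation and interference of unbounded range remain open.

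## Appendix A: Proofs of Theorems 1 and 2

Until $\lambda$, $\kappa$ and $n_0$ have been fixed, $c$ and $C$ do not depend on them, while $c'$ and $C'$ may. Within group $g$ we use two further symbols, whose values may change between occurrences:

* $\varepsilon$ is a number of the form $C'e^{-c'\sqrt{N_g}}$;
* $\zeta$ is a nonnegative random variable with $\mathbb Ee^{\zeta^2/C'}\le2$.

Sums of at most $C'$ variables $\zeta$ are again of this type. So is $\sqrt{N_g}\,\mathbf 1_E$ whenever $\mathbb P(E)\le C'e^{-c'N_g}$.

### A.1 Concentration

We use Hoeffding's inequality in two forms.

**(H1)** For fixed $\eta>0$, a candidate $f$ and a fixed set $I$ of units in the group,

$$\sup_{\theta\in\Theta}\Big|\sum_{i\in I}\langle\xi_i,v_i-f_i(\theta)\rangle\Big|\le\eta N_g$$

except with probability $C_\eta e^{-c_\eta N_g}$. To see this, apply the inequality on each of $K$ color classes at the points of a finite net of $\Theta$.

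**(H2)** If $F$ is a fold and $(y_i)_{i\in F}$ is independent of $(V_i)_{i\in F}$, then

$$\Big|\sum_{i\in F}\langle y_i,\xi_i\rangle\Big|\le\zeta\Big(\sum_{i\in F}|y_i|^2\Big)^{1/2}.$$

This follows by conditioning on the $y_i$.

For a real number $\beta$, write $U\preceq\beta$ if

$$\log\mathbb Ee^{\eta U}\le\eta(\beta+\varepsilon)+C'\eta^2\qquad\text{for all }0<\eta\le c'.$$

By Cauchy–Schwarz, $U\preceq\beta$ and $U'\preceq\beta'$ imply $U+U'\preceq\beta+\beta'$.

**Lemma 2.** If $\beta\ge0$, $|U|\le\beta+\zeta^2$ and $|\mathbb EU|\le\beta+\varepsilon$, then $\pm U\preceq2\beta$.

*Proof.* Jensen's inequality gives $\log\mathbb Ee^{\eta\zeta^2}\le C'\eta$ for small $\eta$. This proves the claim when $\beta\ge C'$. Otherwise $U$ has bounded sub-exponential norm, so $\log\mathbb Ee^{\pm\eta(U-\mathbb EU)}\le C'\eta^2$ for small $\eta$. The bound on the mean then proves the claim. ∎

### A.2 The evaluation functional

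Fix $f$ and a group with $N_g\ge n_0$. Write $\mathcal D=\mathcal D_g(f)=N_gd^2$. Let $\theta^*$ attain this minimum, and put $e_i=v_i-f_i(\theta^*)$.

For a fold $F$, let $\mathcal G_F$ be generated by its pilot data and coins. By construction, $\hat\Lambda_F^{(1)}$ and $\hat\Lambda_F^{(2)}$ are independent given $\mathcal G_F$. These three objects are jointly independent of $(V_i)_{i\in F}$.

Norms of functionals are taken over holomorphic functions bounded by 1 on $\Omega$.

**Lemma 3.** Suppose that $\mathcal D\le\kappa N_g$. There is a nonrandom $a\in\mathbb R^r$ with $|a|\le Cd$, the same for all folds and both replicas, such that

$$\mathcal Eh=\hat\Lambda_Fh-h(\theta^*)-\nabla h(\theta^*)^\top a$$

satisfies

$$\|\mathcal E\|\le C\lambda d+\zeta/\sqrt{N_g},\qquad \mathbb E\big\|\mathbb E[\mathcal E\mid\mathcal G_F]\big\|^2\le C\lambda^2d^2+\varepsilon .$$

*Proof.* **The pilot.** The definition of $\theta^0$ and Lemma 1 give

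$$cN_g|\theta^0-\theta^*|^2\le2\sum_i\langle e_i+\xi_i,\ f_i(\theta^0)-f_i(\theta^*)\rangle,$$

where the sum is over pilot units. The $e_i$ contribute at most $CN_g\sqrt\kappa$. Choose $\sqrt\kappa\le c\lambda^2$ and apply (H1) with $\eta=c\lambda^2$. Then $|\theta^0-\theta^*|\le\lambda/4$ except with probability $C'e^{-c'N_g}$.

Since $\|\mathcal E\|\le C$ always, the exceptional event is absorbed by $\zeta$ and $\varepsilon$. We work on its complement, which belongs to $\mathcal G_F$. There $\theta^*\in\mathbb D$, and $z_b^*=\Gamma_b(\theta^*)$ satisfies $|z_b^*|\le\lambda/2$.

**A deterministic expansion.** Let $|h|\le1$ on $\Omega$. Iterating (2) at $\theta^*$ for $b=1,\dots,m$ gives

$$|\Lambda(z^*)h-h(\theta^*)|\le2\cdot8^{-m}.$$

Now replace each $z_b^*$ in turn by a vector $z_b$ with $|z_b|\le\lambda$. The term with one operator changes by $\nabla h(\theta^0)^\top(z_1-z_1^*)$. At replacement $b$, the other terms change in total by at most

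$$C_0|z_b-z_b^*|\sum_{l\ge\max(b,2)}(C_0\lambda)^{l-1}\le C\lambda8^{-b}|z_b-z_b^*|.$$

Also $|\nabla h(\theta^0)-\nabla h(\theta^*)|\le C\lambda$. Hence

$$\big|\Lambda(z)h-h(\theta^*)-\nabla h(\theta^*)^\top(z_1-z_1^*)\big|\le C\lambda\sum_b8^{-b}|z_b-z_b^*|+2\cdot8^{-m}. \tag{6}$$

**The block averages.** Write $\bar S_b=z_b^*+a_b+\nu_b$, where $a_b$ and $\nu_b$ are the block averages of $G_j^+(\theta^0)e_{I_j}$ and $G_j^+(\theta^0)\xi_{I_j}$. By (1), Cauchy–Schwarz and Hoeffding's inequality,

$$|a_b|\le C2^{b/2}d,\qquad \mathbb E[\nu_b\mid\mathcal G_F]=0,\qquad \mathbb P(|\nu_b|>x\mid\mathcal G_F)\le Ce^{-c|\mathcal B_b|x^2}.$$

Summing these bounds, and using the triangle inequality for the sub-Gaussian norm, gives

$$\sum_b8^{-b}|a_b|\le Cd,\qquad \sum_b8^{-b}|\nu_b|\le\zeta/\sqrt{N_g}.$$

The projection error satisfies

$$|\hat z_b-\bar S_b|\le(|a_b|-\lambda/4)_++(|\nu_b|-\lambda/4)_+ .$$

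The last term has conditional mean at most $\varepsilon$, because $|\mathcal B_b|\ge c\sqrt{N_g}$. Moreover $|a_1|\le\lambda/4$ by the choice of $\kappa$. With $\bar z_b=\mathbb E[\hat z_b\mid\mathcal G_F]$, we obtain

$$\begin{aligned}|\hat z_b-z_b^*|&\le2|a_b|+2|\nu_b|,&\qquad|\hat z_1-z_1^*-a_1|&\le2|\nu_1|,\\ |\bar z_b-z_b^*|&\le2|a_b|+\varepsilon,&|\bar z_1-z_1^*-a_1|&\le\varepsilon.\end{aligned} \tag{7}$$

**The common first-order term.** Let $a$ be the average of $G_j^+(\theta^*)e_{I_j}$ over all probes in the pairs originally set aside. Then $|a|\le Cd$. The vector $a_1$ differs from $a$ for three reasons.

1. Replacing $\theta^*$ by $\theta^0$ contributes at most $C\lambda d$.
2. Discarding a fraction at most $C\lambda^2$ of the pairs contributes at most $C\lambda d$, by Cauchy–Schwarz.
3. The coins contribute an average $\chi$ of within-pair differences with independent signs. It satisfies $|\chi|\le\zeta/\sqrt{N_g}$ and $\mathbb E|\chi|^2\le Cd^2/N_g\le C\lambda^2d^2$, once $n_0\ge\lambda^{-2}$.

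Thus $|a_1-a|\le C\lambda d+|\chi|$.

Applying (6) and (7) at $z=\hat z$ proves the first claim. Given $\mathcal G_F$, the blocks are independent and $\Lambda$ is affine in each $z_b$. Hence $\mathbb E[\hat\Lambda_F\mid\mathcal G_F]=\Lambda(\bar z)$. Applying (6) and (7) at $z=\bar z$ proves the second claim. ∎

### A.3 Comparing candidates

**Lemma 4.** If $N_g\ge n_0$ and $\mathcal D_g^0(f)\le\kappa N_g$, then $\tilde Q=Q_g(f)-\sum_{i\in g}|\xi_i|^2$ satisfies

$$-\tilde Q\preceq-\mathcal D/2,\qquad \tilde Q\preceq C\mathcal D.$$

*Proof.* By Assumption 3(b), $\theta^*$ is within $2K\sqrt\kappa$ of a minimizer over $\Theta_0$. For small $\kappa$ it is therefore interior to $\Theta$, and $\sum_i\nabla f_i(\theta^*)^\top e_i=0$. Put $u_i=e_i-\nabla f_i(\theta^*)a$. By this orthogonality,

$$\mathcal D\le\sum_i|u_i|^2\le C\mathcal D. \tag{8}$$

This step is the reason that $a$ must be common to all folds and both replicas.

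For $i\in F$, let $\epsilon_i=\mathcal E_F^{(1)}f_i$ and $\epsilon_i'=\mathcal E_F^{(2)}f_i$. Denote their conditional means given $\mathcal G_F$ by bars. Lemma 3 gives

$$\sum_i(|\epsilon_i|^2+|\epsilon_i'|^2)\le C\lambda^2\mathcal D+\zeta^2,\qquad \mathbb E\sum_i(|\bar\epsilon_i|^2+|\bar\epsilon_i'|^2)\le C\lambda^2\mathcal D+\varepsilon .$$

The two residuals in $Q_g(f)$ are $\xi_i+u_i-\epsilon_i$ and $\xi_i+u_i-\epsilon_i'$. Therefore

$$U:=\tilde Q-\sum_i|u_i|^2=\sum_i\Big\{\langle\epsilon_i,\epsilon_i'\rangle-\langle u_i,\epsilon_i+\epsilon_i'\rangle+\langle\xi_i,2u_i-\epsilon_i-\epsilon_i'\rangle\Big\}.$$

Cauchy–Schwarz, together with (H2) on each fold, gives

$$|U|\le C\lambda\mathcal D+\zeta\sqrt{\mathcal D}+\zeta^2.$$

The terms containing $\xi_i$ have mean zero. Conditional independence gives $\mathbb E\langle\epsilon_i,\epsilon_i'\rangle=\mathbb E\langle\bar\epsilon_i,\bar\epsilon_i'\rangle$. Hence

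$$|\mathbb EU|\le C\lambda\mathcal D+C\sqrt{\mathcal D\varepsilon}+\varepsilon.$$

Choose $\lambda$ so that $C\lambda\le1/8$. Then $|U|\le\mathcal D/4+\zeta^2$ and $|\mathbb EU|\le\mathcal D/4+\varepsilon$. Lemma 2 yields $\pm U\preceq\mathcal D/2$, and (8) completes the proof. ∎

The tuning constants are now fixed, so from here on all constants depend only on $K$ and $r$.

**Lemma 5.** For every group and all $f,f'\in\mathcal F$,

$$-\Delta_g(f,f')\preceq-\tfrac12\mathcal D_g(f)+C\mathcal D_g^0(f').$$

*Proof.* If $N_g<n_0$, all terms are bounded and are absorbed by $\varepsilon$. If $\mathcal D_g^0(f')>\kappa N_g/4$, the inequality holds deterministically for large $C$, because $|\Delta_g|\le2C_1N_g$ and $\mathcal D_g(f)\le C_1N_g$. Assume that neither case applies.

Let $E$ be the event that, for $f$ or $f'$, the criterion $R_g$ differs from $\sum_i|\xi_i|^2+\mathcal D_g^0$ by more than $\kappa N_g/16$. By (H1), $\mathbb P(E)\le Ce^{-cN_g}$. Lemma 2 then gives $3C_1N_g\mathbf 1_E\preceq0$.

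Suppose first that $\mathcal D_g^0(f)>\kappa N_g$. Off $E$ we have $R_g(f)-R_g(f')\ge5\kappa N_g/8$, so $s_g=1$. Thus

$$-\Delta_g\le-\mathcal D_g(f)+3C_1N_g\mathbf 1_E,$$

which suffices.

Suppose instead that $\mathcal D_g^0(f)\le\kappa N_g$. Off $E$ we have $R_g(f')-R_g(f)\le3\kappa N_g/8$, so $s_g\ge0$. Thus

$$-\Delta_g\le-\tilde Q(f)+\tilde Q(f')+C_1N_g\mathbf 1_E.$$

Lemma 4 applies to both candidates, and adding the three bounds proves the claim. ∎

### A.4 The doubly robust remainder

Carry out Step 5 with a fixed candidate $f$ in place of $\hat f$, and define

$$\mathcal R_g(f)=\sum_{i\in g}\big\{(\hat\mu_i^t-\hat\mu_i^{t'}+\hat\psi_i)-(\mu_i^t-\mu_i^{t'}+\psi_i)\big\}.$$

**Lemma 6.** For every group and candidate,

$$\pm\mathcal R_g(f)\preceq C\mathcal D_g(f),\qquad \sum_{i\in g}(\hat\psi_i-\psi_i)^2\preceq C\mathcal D_g(f)+C.$$

*Proof.* Both quantities are at most $CN_g$ in absolute value. This settles the cases $N_g<n_0$ and $\mathcal D>\kappa N_g$.

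Otherwise, fix an exposure and drop its superscript. Put $\alpha_i=\hat q_i-1/p_i$ and $\gamma_i=\hat\mu_i-\mu_i$. Assumptions 2 and 3(a) imply

$$|1/\tilde p_i(\theta^*)-1/p_i|+|\tilde\mu_i(\theta^*)-\mu_i|\le C|e_i|.$$

With bars as before, Lemma 3 therefore gives

$$\sum_i(\alpha_i^2+\gamma_i^2)\le C\mathcal D+\zeta^2,\qquad \mathbb E\sum_i(\bar\alpha_i^2+\bar\gamma_i^2)\le C\mathcal D+\varepsilon. \tag{9}$$

This exposure contributes to $\mathcal R_g(f)$, up to sign,

$$\sum_i\big\{\gamma_i(1-D_i/p_i)+\alpha_iD_i(Y_i-\mu_i)-\alpha_i\gamma_iD_i\big\}.$$

Both $1-D_i/p_i$ and $D_i(Y_i-\mu_i)$ are linear functions of $\xi_i$ with bounded coefficients. By (H2) and (9), the sum is at most $C\mathcal D+\zeta^2$ in absolute value.

The errors $\alpha_i$ and $\gamma_i$ come from different replicas. The mean of the sum is thus $-\sum_ip_i\mathbb E[\bar\alpha_i\bar\gamma_i]$, which is at most $C\mathcal D+\varepsilon$ in absolute value. Lemma 2 proves the first claim.

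Each exposure contributes at most $C(|\alpha_i|+|\gamma_i|)$ to $|\hat\psi_i-\psi_i|$. The second claim follows from (9) and $\zeta^2\preceq C$. ∎

### A.5 Proof of Theorem 1

Put

$$B=J+x+\sqrt{M(J+x)}+\sum_ge^{-c\sqrt{N_g}}.$$

Suppose that, for each $f$, the variables $U_g(f)$ are independent across groups and satisfy $U_g(f)\preceq\beta_g(f)$. Apply the exponential Markov inequality with $\eta=\min\{c,\sqrt{(J+x)/M}\}$, followed by a union bound. With probability at least $1-e^{-x}$,

$$\sum_gU_g(f)\le\sum_g\beta_g(f)+CB\qquad\text{for all }f\in\mathcal F. \tag{10}$$

Let $f^*$ attain $\delta^2$, and write $\Delta=\sum_g\Delta_g$. By Lemma 5 and (10), there is a number $B^*=C(N\delta^2+B)$ such that, with this probability,

$$\Delta(f,f^*)\ge\tfrac12\sum_g\mathcal D_g(f)-B^*\qquad\text{for all }f.$$

Since $\Delta$ is antisymmetric, $\max_f\Delta(f^*,f)\le B^*$. The definition of $\hat f$ then gives $\Delta(\hat f,f^*)\le B^*$. Therefore

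$$\sum_g\mathcal D_g(\hat f)\le4B^*. \tag{11}$$

Now apply (10) to $\mathcal R_g$ and to $-\mathcal R_g$, using Lemma 6. These bounds hold for all candidates at once, so they apply to $\hat f$. With total probability at least $1-3e^{-x}$,

$$\Big|\sum_g\mathcal R_g(\hat f)\Big|\le C(N\delta^2+B).$$

Dividing by $N$ proves the theorem. ∎

### A.6 Proof of Theorem 2

Theorem 1 gives $\sqrt N(\hat\tau-\tau)=N^{-1/2}\sum_i\psi_i+o_p(1)$. A sum of $N$ uniformly bounded variables is asymptotically normal after standardization if its dependency graph has bounded degree and its variance is at least of order $N$ (Janson, 1988, Theorem 2). This applies to the centered variables $\psi_i$.

Lemma 6, (10) and (11) give $N^{-1}\sum_i(\hat\psi_i-\psi_i)^2=o_p(1)$, because $M/N=1/n\to0$. By bounded degree and Cauchy–Schwarz, replacing $\hat\psi$ by $\psi$ changes $\hat\sigma^2$ by $o_p(1)$. The resulting average has mean $\sigma^2$ and variance $O(1/N)$. Hence $\hat\sigma^2-\sigma^2=o_p(1)$, and Slutsky's lemma applies. ∎

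## Appendix B: Proof of Theorem 3

**Upper bound.** Each $\phi\in\Phi$ defines a candidate through (5). Assumptions 1, 2 and 3(a) follow as in Proposition 1.

For 3(b), let $\omega_g(\theta_1)$ be the left side of (4) under treatment parameter $\theta_1$. It is Lipschitz, so it is at least $\omega/2$ on $\Theta$ when $\Theta_0$ is small and $K$ is large. We have

$$\frac1n\sum_{i\in g}\phi(X_i)(\tilde w_i-\tfrac12)=\operatorname{expit}(\theta_1)-\tfrac12,\qquad \frac1n\sum_{i\in g}(\tilde\mu_i^t-\tilde\mu_i^{t'})=\theta_2\,\omega_g(\theta_1).$$

These identities recover $\theta$ as a Lipschitz function of $(f_i(\theta))_{i\in g}$ in the root-mean-square norm. This is 3(b), for every value of the covariates.

Apply Theorem 1 with $J=k\log2$ and $\delta=0$, and integrate the tail. Since $\mathbb E|N^{-1}\sum_i\psi_i|\le CN^{-1/2}$ and $\hat\tau$ is bounded, part (b) follows.

**Two hypotheses.** Fix a small $a>0$. Under $P_0$, every group has $\theta_g=(0,a^2)$. Treatments are randomized, and $\tau$ equals a constant $\tau_0\ge\omega a^2$.

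Under the mixture $P_1$, draw $\phi$ uniformly from $\Phi$ and draw independent uniform signs $U_g$. Set $\theta_g=(U_g\vartheta,0)$, where $\tanh(\vartheta/2)=a$. Every component of this mixture has $\tau=0$.

Given the parameters, the triples

$$(x,w,y)=(X_{\pi(i)},\ 2W_{\pi(i)}-1,\ 2Y_i-1)$$

are independent across $i$. Given $x$, the pair $(w,y)$ has probability $(1+a^2wy)/4$ under $P_0$. Under a component of $P_1$ it has probability $(1+aU_g\phi(x)w)(1+aU_g\phi(x)y)/4$. The likelihood ratio for one triple is therefore

$$1+U_g\phi(x)\,h(w,y),\qquad h(w,y)=\frac{a(w+y)}{1+a^2wy}.$$

Under $P_0$, the variable $h$ is independent of $x$. It has mean zero and variance $\gamma=2a^2/(1+a^2)\le2a^2$.

Take an independent copy $(\phi',U')$ of the mixing variables, and put $\varrho=\mathbb E_X[\phi(X)\phi'(X)]$. Expanding the squared likelihood ratio and averaging over the signs gives

$$1+\chi^2(P_1\|P_0)=\mathbb E\left[\frac{(1+\gamma\varrho)^n+(1-\gamma\varrho)^n}2\right]^M\le\mathbb E\big[\cosh(n\gamma\varrho)^M\big]. \tag{12}$$

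In what follows, $\epsilon\le1/4$ is a small constant.

**Design I.** Here $\varrho=1$ with probability $2^{-k}$, and $\varrho=0$ otherwise. Choose

$$a^2=\epsilon\min\Big\{1,\ \max\big(k/N,\ \sqrt{k/(Nn)}\big)\Big\}.$$

The bound $\log\cosh u\le\min(u,u^2/2)$ for $u\ge0$ gives $M\log\cosh(n\gamma)\le2\epsilon k$. By (12),

$$\chi^2\le2^{-k}(e^{2\epsilon k}-1)\le C\epsilon,$$

uniformly in $k$.

**Design II.** Here $\varrho$ is the mean of $k$ independent signs. For a standard normal $Z$ and $0\le u<k$,

$$\mathbb Ee^{u\varrho^2/2}=\mathbb Ee^{\sqrt uZ\varrho}\le\mathbb Ee^{uZ^2/(2k)}=(1-u/k)^{-1/2}.$$

Choose $a^2=\epsilon\min\{1,\sqrt{k/(Nn)}\}$ and take $u=Nn\gamma^2\le4\epsilon^2k$. Then (12) gives

$$\chi^2\le(1-4\epsilon^2)^{-1/2}-1.$$

For $k\le M$, the term $k/N$ is at most $\sqrt{k/(Nn)}$, so it is covered as well.

**The parametric term.** If $N^{-1/2}$ is the largest of the three terms, take $a^2=\epsilon N^{-1/2}$ and let $P_1$ instead have $\theta_g=0$ in every group. Then

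$$\chi^2(P_0\|P_1)=(1+a^4)^N-1\le e^{\epsilon^2}-1.$$

**Conclusion.** In every case, a sufficiently small $\epsilon$ keeps the parameters in $\Theta_0$, makes the total variation distance at most $0.1$, and gives $\tau_0\ge c\,\mathfrak r$. Any estimator then satisfies

$$\mathbb E_{P_0}|\tilde\tau-\tau_0|+\mathbb E_{P_1}|\tilde\tau|\ge0.9\,\tau_0,$$

which proves (a).

A uniformly valid interval contains $0$ with $P_1$-probability at least $0.95$, and hence with $P_0$-probability at least $0.85$. It contains $\tau_0$ with $P_0$-probability at least $0.95$. It thus contains both with $P_0$-probability at least $0.8$, which proves (c). ∎

## References

Arkhangelsky, D. and Imbens, G. W. (2024). Fixed effects and the generalized Mundlak estimator. *Review of Economic Studies* 91. Working paper version (2019): The role of the propensity score in fixed effect models, arXiv:1807.02099.

Armstrong, T. B., Weidner, M. and Zeleneev, A. (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

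Ben-Michael, E., Feller, A. and Keele, L. (2026). A weighting framework for clusters as confounders in observational studies. arXiv:2602.05041.

Beyhum, J., Dhaene, G., Pakel, C. and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré (B)* 42.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem. arXiv:2412.10304.

Cai, T., Chakraborty, A. and Kpotufe, S. (2026). The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

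Duchi, J., Feldman, V., Hu, L. and Talwar, K. (2022). Subspace recovery from heterogeneous data with non-isotropic noise. *NeurIPS* 35.

Fu, L., Wang, R. and Zhang, Z. (2026). Graph neural networks for generalized Mundlak estimator under network confounding. arXiv:2605.29238.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Hahn, J. and Newey, W. (2004). Jackknife and analytical bias reduction for nonlinear panel models. *Econometrica* 72.

Janson, S. (1988). Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. *Annals of Probability* 16.

Leung, M. P. and Loupos, P. (2022). Graph neural networks for causal inference under network confounding. arXiv:2211.07823.

Mundlak, Y. (1978). On the pooling of time series and cross section data. *Econometrica* 46.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.

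Niu, X., Su, L., Xu, J. and Yang, P. (2024). Learning with shared representations: statistical rates and efficient algorithms. arXiv:2409.04919.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

Suk, Y. and Li, Y. (2026). Causal machine learning for multilevel studies with unmeasured cluster-level covariates via variational autoencoders. arXiv:2611.11483.

Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.
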